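# Uniform smoothness or regular parameters: relative rates of metastability for the Halpern-type Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For accretive operators in Banach spaces that are both uniformly convex and uniformly smooth, Kohlenbach transformed a rate of metastability for the resolvent curve into one for the Halpern-type Proximal Point Algorithm. We give an explicit transformation that works in every Banach space, provided that a number $\iota\in[0,1]$, defined from the scalars of the algorithm alone, vanishes. For the scalars admitted by Kohlenbach, uniform smoothness can replace this proviso. Uniform convexity is needed in neither case. For these scalars and spaces of the form $E\oplus_2E\oplus_2E$, the alternative is exact: a transformation exists if and only if $E$ is uniformly smooth or $\iota=0$. Whenever $\iota>0$, there is an example in a three-dimensional uniformly convex space in which the resolvent curve converges and the algorithm diverges.

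**Keywords:** Accretive operators, proximal point algorithm, metastability, uniform smoothness, Tauberian theorems.

**Mathematics Subject Classification (2020):** 47H06, 47J25, 46B20, 03F10

## 1 Introduction

The Proximal Point Algorithm [16] approximates a zero of a monotone operator, but in general only in the weak topology. Kamimura and Takahashi [8] and Xu [22] obtained strong convergence by adding an anchor $u$ in the manner of Halpern [6]. For an accretive operator $A$ with resolvents $J_t:=(I+tA)^{-1}$, this gives the iteration (HPPA)

$$(*)\qquad x_{n+1}:=\alpha_nu+(1-\alpha_n)J_{\lambda_n}x_n .$$

Aoyama and Toyoda [1] proved its strong convergence in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Their conditions on $(\alpha_n)\subset(0,1]$ and $(\lambda_n)\subset(0,\infty)$ are

$$(\mathrm{AT})\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \inf\lambda_n>0 .$$

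The proof rests on Reich's theorem [15] on the convergence of the resolvent curve $z_t:=J_tu$ as $t\to\infty$.

The natural quantitative form of such a result is a rate of metastability in Tao's sense [20], that is, a function $\Theta$ with

$$\forall\varepsilon>0\ \forall g\in\mathbb N^{\mathbb N}\ \exists n\le\Theta(\varepsilon,g)\ \forall i,j\in[n,n+g(n)]\ \big(\|x_i-x_j\|\le\varepsilon\big).$$

Kohlenbach [10] constructed such a $\Theta$ from a given rate of metastability $\xi$ for the resolvent curve, assuming (AT), uniform convexity and uniform smoothness.

In this paper we determine what this passage from $\xi$ to $\Theta$ requires. We assume throughout that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\lambda_{n+1}\to0$, all of which follow from (AT). The *irregularity* $\iota$ of the scalars (Definition 2) measures how far $\alpha_n/\lambda_{n+1}$ is from step functions with boundedly many jumps. We prove the following.

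1. If $\iota=0$, then $\xi$ yields an explicit $\Theta$ in **every Banach space**, and no modulus of the space enters the bound. Under (AT), an explicit $\Theta$ is also obtained in every uniformly smooth space, whatever the value of $\iota$ (Theorem 9, Corollary 11). This contains the main theorem of [10].
2. For **every** choice of scalars with $\iota>0$, the iteration can diverge in a three-dimensional uniformly convex space although $z_t$ converges (Theorem 16). So $\iota=0$ is exactly the condition under which smoothness can be dropped, whether or not uniform convexity is kept.
3. Under (AT), a transformation of $\xi$ into $\Theta$ exists for $E\oplus_2E\oplus_2E$ if and only if $E$ is uniformly smooth or $\iota=0$ (Theorem 17).

For instance, let $\lambda_n=1$. With $\alpha_n=1/(n+1)$, in any Banach space, $(x_n)$ converges if and only if $z_t$ does (Corollary 12). With $\alpha_n=1/((n+2)\ln(n+2))$ we have $\iota=1$, and the counterexample applies.

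As in [10], the rate $\xi$ is an input. For uniformly convex and uniformly smooth spaces one is available from [11, 18]. Other rates of metastability for the HPPA and related schemes were obtained in Hilbert and CAT(0) spaces [5, 12, 14, 17]. Suzuki [19] treated an averaged Halpern iteration for a single mapping without uniform convexity, but with a uniformly Gâteaux differentiable norm.

Following the resolvent curve with slowly varying parameters is an old idea [6, 13, 15]. The closest precedents for our use of step functions concern a different iteration, the value recursion of zero-sum games; see Vigeral [21] and Ziliotto [23, 24]. In particular, [24, Theorem 1.8] derives convergence for weights close to piecewise constant ones from the existence of the discounted limit, and Lemma 5 below is a counterpart of that result. To our knowledge, the exact condition for the HPPA and the dichotomy in item 3 are new.

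## 2 Preliminaries

Let $X$ be a real Banach space. Let $A\subseteq X\times X$ be accretive, that is,

$$\|x-x'\|\le\|x-x'+t(v-v')\|\qquad\text{for all }(x,v),(x',v')\in A,\ t>0 .$$

Then $J_t$ is single-valued and nonexpansive on $R(I+tA)$. As in [1, 10], we assume that $A$ has a zero $p$ and that

$$\overline{D(A)}\subseteq C\subseteq R(I+tA)\qquad(t>0)$$

for a closed convex set $C$. Fix $u,x_0\in C$ and $b>0$ with $b\ge2\max\{\|u-p\|,\|x_0-p\|\}$. With $(x_n)$ given by $(*)$, put

$$y_n:=J_{\lambda_n}x_n,\qquad z_t:=J_tu,\qquad z_0:=u,\qquad a_n:=\frac{\alpha_n}{\lambda_{n+1}},\qquad \Lambda_n:=\sum_{i=1}^n\lambda_i .$$

The convex set $B:=\{x\in C:\|x-p\|\le b/2\}$ has diameter at most $b$ and is invariant under all resolvents. Hence it contains all $x_n,y_n,z_t$. In particular $\|x_{n+1}-y_n\|\le\alpha_nb$.

**Definition 1.** $X$ is *uniformly smooth* if for each $\gamma>0$ there is $\tau\in(0,1]$ such that

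$$\|v\|=1\ \wedge\ \|h\|\le\tau\ \to\ \|v+h\|+\|v-h\|\le2+\gamma\|h\|. \tag{1}$$

Our standing assumptions on the scalars are

$$\alpha_n\in(0,1],\qquad\lambda_n>0,\qquad\alpha_n\to0,\qquad a_n\to0,\qquad\sum\alpha_n=\infty .$$

For $-1\le i<n$ let $w_{i,n}:=\prod_{i<j<n}(1-\alpha_j)$. Since $\alpha_iw_{i,n}=w_{i,n}-w_{i-1,n}$, we have

$$\sum_{i=0}^m\alpha_iw_{i,n}\le w_{m,n}\le1\qquad(m<n). \tag{2}$$

If $d_{i+1}\le(1-\alpha_i)d_i+e_i$ for $m\le i<n$, then by induction

$$d_n\le w_{m-1,n}d_m+\sum_{i=m}^{n-1}w_{i,n}e_i. \tag{3}$$

A *jump* of a finite sequence $(c_i)$ is an index $i$ with $c_i\ne c_{i+1}$.

**Definition 2.** For $K\in\mathbb N$ let

$$I_K(n):=\inf\Big\{\sum_{i<n}w_{i,n}\,|\alpha_i-c_i\lambda_{i+1}|\ :\ (c_i)\in[0,\infty)^n\text{ has at most }K\text{ jumps}\Big\}.$$

The *irregularity* of the scalars is $\iota:=\inf_K\limsup_nI_K(n)$.

Taking $c_i=0$ shows that $I_K(n)\le1$, so $\iota\in[0,1]$.

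We use the following quantitative data.

- A nondecreasing function $\zeta$ with $\alpha_n,a_n\le1/k$ for all $k\ge1$ and $n\ge\zeta(k)$.
- A function $S(\delta,m)\ge m$, nondecreasing in $m$, with $\prod_{i=m}^{S(\delta,m)}(1-\alpha_i)\le\delta$.
- Upper bounds $\tilde\Lambda(n)\ge\Lambda_n$.
- A rate of metastability $\xi$ for $(z_k)_{k\in\mathbb N}$, in the form
$$\forall\varepsilon>0\ \forall f\in\mathbb N^{\mathbb N}\ \exists r\le\xi(\varepsilon,f)\ \forall i,j\in[r,f(r)]\ \big(\|z_i-z_j\|\le\varepsilon\big).$$

The result to be improved can be summarized as follows; see Remark 10 for the parametrization of the curve.

**Theorem 3** ([10, Theorem 15]). *Assume (AT), and let $X$ be uniformly convex and uniformly smooth. Given $\varepsilon,g,L$, there are explicitly bounded $n$ and $k\ge L$ with $\|x_i-z_k\|\le\varepsilon/2$ for all $i\in[n,n+g(n)]$. The bounds depend on $b$, $\xi$, moduli for (AT), upper bounds for the $\lambda_n$, positive lower bounds for the $\alpha_n$, and moduli of convexity and smoothness.*

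## 3 Quantitative lemmas

**Lemma 4.** *For $s,t>0$ and $i\in\mathbb N$,*

$$z_t=J_s\big(z_t+\tfrac st(u-z_t)\big), \tag{4}$$

$$\|z_s-z_t\|\le|1-s/t|\,b, \tag{5}$$

$$\|y_{i+1}-z_t\|\le\big\|(1-\alpha_i)(y_i-z_t)+(\alpha_i-\lambda_{i+1}/t)(u-z_t)\big\|. \tag{6}$$

**Proof:** Identity (4) holds because $(u-z_t)/t\in Az_t$. For (5), compare (4) with $z_s=J_su$. For (6), take $s=\lambda_{i+1}$ and compare (4) with $y_{i+1}=J_sx_{i+1}$. □

The next estimate uses no property of the norm.

**Lemma 5.** *Let $1\le k\le l$, and suppose that $\|z_s-z_t\|\le\omega b$ for all real $s,t\in[k,l]$. Suppose that $a_i\le1/k$ for $i\ge m$. Then, for all $K$ and all $n>m$,*

$$\|y_n-z_k\|\le I_K(n)\,\|u-z_k\|+b\big(w_{m-1,n}+\Lambda_n/l+(K+2)\omega\big).$$

**Proof:** Let $(c_i)\in[0,\infty)^n$ have at most $K$ jumps. For $m\le i<n$, let $\bar c_i$ be the point of $[1/l,1/k]$ nearest to $c_i$. Since $a_i\le1/k$, we have $|a_i-\bar c_i|\le|a_i-c_i|+1/l$.

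Put $p_i:=z_{1/\bar c_i}$ for $m\le i<n$, $p_n:=z_k$, and $d_i:=\|y_i-p_i\|$. By (6),

$$d_{i+1}\le(1-\alpha_i)d_i+|\alpha_i-c_i\lambda_{i+1}|\big(\|u-z_k\|+\omega b\big)+\frac{b\lambda_{i+1}}l+\|p_i-p_{i+1}\|.$$

The last term is at most $\omega b$, and it is nonzero for at most $K+1$ indices. Apply (3), take the infimum over $(c_i)$, and use $I_K(n)\le1$. □

For the smooth case we need a substitute for the strong nonexpansiveness used in [1, 10]. The first part of the next lemma is a Banach space version of an estimate of Brézis and Lions [2]. Its proof uses the recursion of Crandall–Liggett and Kobayashi [4, 9], solved probabilistically in the spirit of [3].

**Lemma 6.**

1. *Let $j\ge1$, $v_0\in B$, $\mu_r>0$ and $v_r:=J_{\mu_r}v_{r-1}$ for $1\le r\le j$. Then $\|v_{j-1}-v_j\|\le b\mu_j/\sigma$, where $\sigma^2:=\sum_{r=1}^j\mu_r^2$.*
2. *Suppose that $\lambda_r\ge\lambda>0$ for all $r$. Let $i\ge j\ge1$, and suppose that $\alpha_r\le\bar\alpha$ for $r\ge i-j$. Then*
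$$\|y_i-J_ty_i\|\le b\Big(2j\bar\alpha+\frac t{\lambda\sqrt j}\Big)\qquad(t>0).$$

**Proof:** 1) Put $d_{m,n}:=\|v_m-v_n\|$. We have $(v_{r-1}-v_r)/\mu_r\in Av_r$. Accretivity with $t=\mu_m\mu_n/(\mu_m+\mu_n)$ therefore gives

$$(\mu_m+\mu_n)d_{m,n}\le\mu_nd_{m-1,n}+\mu_md_{m,n-1}\qquad(1\le m<n\le j).$$

Define

$$\varphi_n(s):=\prod_{r=1}^n(1-\mathrm i\mu_rs)^{-1},\qquad P_{m,n}:=\frac2\pi\int_0^\infty\operatorname{Im}\big(\varphi_n(s)\overline{\varphi_m(s)}\big)\frac{ds}s .$$

Since $\varphi_{n-1}=(1-\mathrm i\mu_ns)\varphi_n$, the numbers $P_{m,n}$ satisfy the same recursion with equality. Clearly $P_{n,n}=0$. For $n\ge1$, $\varphi_n$ is the characteristic function of a sum of independent exponential variables. This sum is positive, so Dirichlet's integral gives $P_{0,n}=1$.

Induction on $m+n$ now yields $d_{m,n}\le bP_{m,n}$ for $0\le m\le n\le j$. Finally,

$$P_{j-1,j}=\frac{2\mu_j}\pi\int_0^\infty|\varphi_j(s)|^2ds\le\frac{2\mu_j}\pi\int_0^\infty\frac{ds}{1+\sigma^2s^2}=\frac{\mu_j}\sigma .$$

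2) Apply 1) with $v_0:=y_{i-j}$ and $\mu_r:=\lambda_{i-j+r}$. This gives $h\in Av_j$ with $\|h\|\le b/(\lambda\sqrt j)$. As $v_j=J_t(v_j+th)$, we get $\|v_j-J_tv_j\|\le t\|h\|$. Nonexpansiveness and $\|x_{r+1}-y_r\|\le\alpha_rb$ give $\|y_i-v_j\|\le j\bar\alpha b$, and the claim follows. □

**Lemma 7.** *Suppose that (1) holds for some $\gamma\ge0$ and $\tau\in(0,1]$, and that $\lambda_n\ge\lambda>0$ for all $n$. Let $\delta\in(0,1)$ and $\omega:=\tau\delta^2/2$. Let $1\le k\le l$ satisfy $\|z_k-z_l\|\le\omega b$. Let $m\ge j\ge(k/(\lambda\delta))^2$ be integers such that $\alpha_i\le\omega/j$ for $i\ge m-j$. Then, for all $n>m$,*

$$\|y_n-z_k\|\le b\big(\gamma+4\delta+w_{m-1,n}+\Lambda_n/l\big).$$

**Proof:** Put $s:=\tau\delta$, $h:=u-z_l$ and $H:=(\gamma+3\delta)b$. Fix $i\ge m$, and write $v:=y_i-z_l$ and $\alpha:=\alpha_i$. We claim that

$$\|(1-\alpha)v+\alpha h\|\le H+(1-\alpha)(\|v\|-H)_+ . \tag{7}$$

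If $\|v\|\le\delta b$, the left side is at most $2\delta b\le H$. So let $\|v\|>\delta b$. By (4),

$$\|J_{sk}y_i-z_k\|\le\|y_i-z_k-s(u-z_k)\|\le\|v-sh\|+\omega b .$$

Together with Lemma 6.2, this gives

$$\|v\|-\|v-sh\|\le2\omega b+\|y_i-J_{sk}y_i\|\le4\omega b+s\delta b=3s\delta b .$$

Since $\|sh\|\le\tau\|v\|$, (1) yields $\|v+sh\|\le\|v\|+sH$. Now

$$(1-\alpha)v+\alpha h=\Big(1-\alpha-\frac\alpha s\Big)v+\frac\alpha s(v+sh),$$

and both coefficients are nonnegative because $\alpha\le s/2$. So this vector has norm at most $(1-\alpha)\|v\|+\alpha H$, which proves (7).

By (6) and (7), the numbers $d_i:=(\|y_i-z_l\|-H)_+$ satisfy $d_{i+1}\le(1-\alpha_i)d_i+b\lambda_{i+1}/l$. Apply (3) and use $\|z_k-z_l\|\le\delta b$. □

The last lemma of this section computes $\iota$ in two situations.

**Lemma 8.**

1. *Suppose that, for some $R>0$,*
$$|\ln(a_{n+1}/a_n)|\le R\alpha_n\qquad(n\in\mathbb N). \tag{8}$$
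*For $\gamma\in(0,1]$ let $K:=1+\lfloor4R(1+\ln(2/\gamma))/\gamma\rfloor$. Then $I_K(n)\le\gamma$ for all $n$. In particular $\iota=0$.*
2. *If $\lambda_n=1$ for all $n$ and $n\alpha_n\to0$, then $\iota=1$.*

**Proof:** 1) Let $n\ge1$, and let $m\ge0$ be least with $w_{m,n}>\gamma/2$. Then $\sum_{i=m}^{n-1}\alpha_i\le1+\ln(2/\gamma)$. Put $c_i:=0$ for $i<m$. By (2), these indices contribute at most $\gamma/2$.

Group the indices $i\in[m,n)$ according to the value of $\lfloor\frac{4R}\gamma\sum_{m\le r<i}\alpha_r\rfloor$. There are at most $K$ groups. Put $c_i:=a_{i'}$, where $i'$ is the first index in the group of $i$. By (8),

$$|\alpha_i-c_i\lambda_{i+1}|=\alpha_i|1-a_{i'}/a_i|\le(e^{\gamma/4}-1)\alpha_i\le\gamma\alpha_i/2 .$$

So these indices also contribute at most $\gamma/2$.

2) Let $\eta>0$, and choose $i_0\ge1$ with $\alpha_i\le\eta/i$ for $i\ge i_0$. For $c>0$, the quantity $\alpha_i-|\alpha_i-c|$ is at most $c$, and it is positive only if $\alpha_i>c/2$. The latter holds for at most $2\eta/c$ indices $i\ge i_0$. A sequence with at most $K$ jumps takes at most $K+1$ values, so

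$$I_K(n)\ge\sum_{i_0\le i<n}\alpha_iw_{i,n}-2\eta(K+1).$$

The sum tends to $1$, and $\eta$ is arbitrary. □

Condition (8) holds, for example, for $\alpha_n=(n+1)^{-r}$ and $\lambda_n=(n+1)^s$ with $0<r\le1$ and $s>-r$.

## 4 Proof of the main result

Let $\varepsilon\in(0,b]$, $\gamma\ge0$, $L\in\mathbb N$ and $g:\mathbb N\to\mathbb N$. Put $\delta:=\varepsilon/(7b)$. We consider two alternative hypotheses, each with its own $\omega$ and $m(k)$.

**(A)** $I_K(n)\le\gamma$ for all $n\ge N_0$. Here we put

$$\omega:=\frac\delta{K+2},\qquad m(k):=\max\{N_0,\zeta(k)\}.$$

**(B)** The norm satisfies (1) for $\gamma$ and some $\tau\in(0,1]$, and $\lambda_n\ge\lambda>0$ for all $n$. Here we put

$$\omega:=\frac{\tau\delta^2}2,\qquad j(k):=\Big\lceil\Big(\frac k{\lambda\delta}\Big)^2\Big\rceil,\qquad m(k):=j(k)+\zeta\big(\lceil j(k)/\omega\rceil\big).$$

In both cases define

$$N(k):=S(\delta,m(k))+2,\qquad l(k):=k+\big\lceil\tilde\Lambda\big(N(k)+g(N(k))\big)/\delta\big\rceil,$$

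$$k_0:=\max\{L,\lceil4/\omega\rceil\},\qquad f(r):=l(r+k_0),\qquad k^*:=k_0+\xi(\omega b/2,f).$$

**Theorem 9.** *Let $X$ be any Banach space. Assume the setting of Section 2, including the given rate $\xi$, and assume (A) or (B). Then*

$$\text{(i)}\quad\exists n\le N(k^*)\ \exists k\in[L,k^*]\ \forall i\in[n,n+g(n)]\ \big(\|x_i-z_k\|\le\gamma b+\varepsilon\big),$$

*and consequently*

$$\text{(ii)}\quad\exists n\le N(k^*)\ \forall i,i'\in[n,n+g(n)]\ \big(\|x_i-x_{i'}\|\le2\gamma b+2\varepsilon\big).$$

**Remark 10.**

1. Under (A), the bound depends only on $\varepsilon,g,L,b,\xi$ and data concerning the scalars. Neither case uses a modulus of convexity or positive lower bounds for the $\alpha_n$.
2. The curve used in [10] is $\hat z_k=\frac1ku+(1-\frac1k)J_{\lambda_1}\hat z_k$. One checks that $J_{\lambda_1}\hat z_k=J_{k\lambda_1}u$, so $\|\hat z_k-J_{k\lambda_1}u\|\le b/k$. Replacing $(A,\lambda_n)$ by $(\lambda_1A,\lambda_n/\lambda_1)$ leaves $(*)$ unchanged and makes $\lambda_1=1$. Rates of metastability for the two curves are then converted into each other by halving the error and shifting the index.

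**Proof of Theorem 9:** By the definition of $\xi$, there is $r\le\xi(\omega b/2,f)$ such that $\|z_i-z_{i'}\|\le\omega b/2$ for all integers $i,i'\in[r,f(r)]$. Put $k:=r+k_0$ and $l:=l(k)=f(r)$, so that $L\le k\le k^*$.

For real $t\in[k,l]$, (5) gives $\|z_t-z_{\lfloor t\rfloor}\|\le b/k\le\omega b/4$. Hence

$$\|z_s-z_t\|\le\omega b\qquad(s,t\in[k,l]).$$

Let $m:=m(k)$ and $n:=N(k)$. Since $N$ is nondecreasing, $n\le N(k^*)$. For $i\in[n,n+g(n)]$ we have

$$i-1>m,\qquad w_{m-1,i-1}\le\delta,\qquad\Lambda_{i-1}/l\le\delta,\qquad\alpha_{i-1}\le\delta .$$

Under (A), Lemma 5 gives $\|y_{i-1}-z_k\|\le(\gamma+3\delta)b$. Under (B), Lemma 7 gives $\|y_{i-1}-z_k\|\le(\gamma+6\delta)b$. Since $\|x_i-y_{i-1}\|\le\delta b$, (i) follows in both cases, and (ii) follows from (i). □

**Corollary 11.** *Suppose that $\iota=0$, or that $X$ is uniformly smooth and (AT) holds.*

1. *Given $\xi$, the bound $N(k^*)$, computed with $\varepsilon/4$ in place of $\varepsilon$ and with $\gamma:=\varepsilon/(4b)$, is a rate of metastability for $(x_n)$. Moreover, the conclusion of Theorem 3 holds with the bounds $N(k^*)$ and $k^*$.*
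2. *If $z_t\to q$, then $x_n\to q$.*

*Without either supposition, $z_t\to q$ still implies $\limsup_n\|x_n-q\|\le\iota\,\|u-q\|$.*

**Proof:** If $\iota=0$, then (A) holds for every $\gamma>0$ with suitable $K,N_0$. In the other case, (B) holds for every $\gamma>0$ with suitable $\tau$. This gives 1), the case $\varepsilon>b$ being trivial.

Now let $z_t\to q$. Fix $K$ and $\omega>0$. For large $k$, Lemma 5 applies with every $l\ge k$. Letting $l\to\infty$ and then $n\to\infty$, we obtain

$$\limsup_n\|y_n-z_k\|\le\|u-z_k\|\limsup_nI_K(n)+(K+2)\omega b .$$

Let $k\to\infty$, then $\omega\to0$, and take the infimum over $K$. This proves the final assertion, and hence 2) when $\iota=0$. In the smooth case, Lemma 7 gives in the same way $\limsup_n\|y_n-q\|\le(\gamma+4\delta)b$ for all $\gamma>0$ and $\delta\in(0,1)$. □

For example, let $X$ be finite-dimensional with any norm, and let the graph of $A$ be semialgebraic. Then $t\mapsto z_t$ is a bounded semialgebraic curve and so converges. Hence the HPPA converges whenever $\iota=0$.

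Under (8), the assumption on the curve cannot be avoided.

**Corollary 12.** *Assume (8). In every Banach space, $(x_n)$ converges if and only if $z_t$ converges as $t\to\infty$, and the limits agree.*

**Proof:** One direction follows from Lemma 8.1 and Corollary 11. Conversely, let $x_n\to q$, so that $y_n\to q$. Fix $\eta>0$. Given $m$, let $n>m$ be least with $\sum_{i=m}^{n-1}\alpha_i\ge\eta$. Put $t:=1/a_m$ and $P:=w_{m-1,n}\le e^{-\eta}$.

By (8), $|\alpha_i-\lambda_{i+1}/t|\le(e^{R\eta}-1)\alpha_i$ for $m\le i<n$. So (6) and (3) give

$$\|y_n-z_t\|\le P\|y_m-z_t\|+(1-P)(e^{R\eta}-1)b .$$

Therefore

$$\|y_m-z_{1/a_m}\|\le\frac{\|y_n-y_m\|}{1-e^{-\eta}}+(e^{R\eta}-1)b .$$

Letting $m\to\infty$ and then $\eta\to0$ shows that $z_{1/a_m}\to q$. Since $a_m\to0$ and $a_{m+1}/a_m\to1$, (5) gives $z_t\to q$. □

## 5 Optimality of the hypotheses

We first show that irregularity can be detected by comparing a single Lipschitz function of $a_i$ with a single threshold. Define

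$$D_K(n):=\sup_{F,c}\ \min_{(\epsilon_i)}\ \sum_{i<n}w_{i,n}\lambda_{i+1}\big(\epsilon_i(c-F(a_i))\big)_+ .$$

The supremum is over all $c>0$ and all $1$-Lipschitz $F:\mathbb R\to\mathbb R$ with $F(0)=0$. The minimum is over all $(\epsilon_i)\in\{-1,1\}^n$ with at most $K$ jumps. We call the sum the *cost* of $(\epsilon_i)$. An index with $\epsilon_i=-1$ contributes at most $\alpha_iw_{i,n}$, so $D_K(n)\le1$.

**Lemma 13.** *If $\iota>0$, then $\inf_K\limsup_nD_K(n)>0$.*

**Proof:** Suppose that the infimum is $0$, and let $\eta\in(0,1/4)$. Choose $K$ with $D_K(n)\le\eta$ for all large $n$, and choose an integer $Q\ge(K+1)/\eta$. For large $n$, give the index $i<n$ the mass $\nu_i:=\alpha_iw_{i,n}$. The total mass is at most $1$.

For $p\in\mathbb Z$ let $G_p:=\{i<n:2^p\le a_i<2^{p+1}\}$. Call this class *heavy* if $\nu(G_p)>Q^{-3}$, and *light* otherwise. There are at most $Q^3$ heavy classes.

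*Step 1: the light classes have total mass at most $20\eta$.* Let $G$ be the union of the light classes $G_p$ with $p$ of a fixed parity. Give these classes independent uniform random signs, and let $e_i$ be the sign of the class of $i$. The sums

$$\Sigma_r:=\sum_{i\in G,\ i<r}\nu_ie_i\qquad(0\le r\le n)$$

satisfy $\mathbb E\,\Sigma_r^2\le Q^{-3}$.

For each $q\in\{1,\dots,Q\}$ with $q/Q\le\nu(G)$, let $r_q$ be least with $\nu(G\cap[0,r_q))\ge q/Q$. Then $\mathbb E\sum_q\Sigma_{r_q}^2\le Q^{-2}$, so we can fix the signs so that $|\Sigma_{r_q}|\le1/Q$ for all $q$. Every $\Sigma_r$ is within $1/Q$ of $0$ or of some $\Sigma_{r_q}$. Hence $|\Sigma_r|\le2/Q$ for all $r$.

Put $F(0):=0$ and $F(a_i):=e_ia_i/3$ for $i\in G$. Values $a_i$ from different classes in $G$ differ by a factor greater than $2$. So $F$ is $1$-Lipschitz, and we extend it to $\mathbb R$ with the same constant.

There are only finitely many sign sequences, so we may let $c\downarrow0$ in the inequality $D_K(n)\le\eta$. We obtain $(\epsilon_i)$ with at most $K$ jumps such that $\nu\{i\in G:\epsilon_i\ne e_i\}\le3\eta$. Therefore

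$$\nu(G)=2\nu\{i\in G:\epsilon_i\ne e_i\}+\sum_{i\in G}\nu_i\epsilon_ie_i\le6\eta+\frac{4(K+1)}Q\le10\eta .$$

Adding over the two parities proves the claim.

*Step 2: construction of a step function.* Let

$$\Gamma:=\{r\eta2^p:\ G_p\text{ heavy},\ r\in\mathbb N,\ 1\le r\le2/\eta\}.$$

This set has at most $H:=\lceil2Q^3/\eta\rceil$ elements, and $H$ does not depend on $n$. Choose $K'$ with $D_{K'}(n)\le\eta^2/H$ for all large $n$. Taking $F$ to be the identity, we get for each $c\in\Gamma$ a sign sequence $(\epsilon^c_i)$ with at most $K'$ jumps, such that

$$\sum_{i<n}w_{i,n}\lambda_{i+1}h_i\le\eta^2,\qquad\text{where }h_i:=\sum_{c\in\Gamma}\big(\epsilon_i^c(c-a_i)\big)_+ .$$

Put $c_i:=\max\big(\{0\}\cup\{c\in\Gamma:\epsilon^c_i=1\}\big)$. This sequence has at most $HK'$ jumps, and $(c_i-a_i)_+\le h_i$. In particular, $|a_i-c_i|\le a_i+h_i$ for every $i$.

If $i$ belongs to a heavy class, there is $c\in\Gamma$ with $(1-2\eta)a_i\le c\le(1-\eta)a_i$. Either $c_i\ge c$, or else $\epsilon_i^c=-1$ and so $h_i\ge\eta a_i$. In both cases $|a_i-c_i|\le2\eta a_i+h_i/\eta$.

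Summing, and using Step 1 for the light classes, we get $I_{HK'}(n)\le23\eta$ for all large $n$. Since $\eta$ is arbitrary, $\iota=0$. □

**Definition 14.** A norm on $\mathbb R^3$ is *cornered* if $\|(0,1,0)\|=1$ and, for all $r,s,v$,

$$\|(0,s,v)\|\ge|s|+|v|,\qquad\|(r,s,v)\|\ge\|(0,s,v)\|+M|r|,$$

where $M:=1+\|(0,0,1)\|$.

Write $E^3:=E\oplus_2E\oplus_2E$.

**Lemma 15.** *If the Banach space $E$ is not smooth, then $E^3$ contains an isometric copy of $\mathbb R^3$ with a cornered norm.*

**Proof:** Some unit vector $e\in E$ has two distinct norming functionals, which we write as $f\pm f'$. Then $f(e)=1$, $f'(e)=0$ and $f'\ne0$. Choose $e'$ with $f(e')=0$ and $f'(e')=1$. It follows that $\|se+ve'\|\ge|s|+|v|$.

Let $\|(r,s,v)\|_0$ be the norm in $E^3$ of $(se+re',\ ve+re',\ se+ve')$. Then $\|(0,1,0)\|_0=\sqrt2$ and

$$\|(0,s,v)\|_0^2\ge s^2+v^2+(|s|+|v|)^2\ge2(|s|+|v|/2)^2 .$$

Choose $\theta\in(0,1]$ with $\theta\|(0,s,v)\|_0\le|s|+|v|$ for all $s,v$. Then

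$$\|(r,s,v)\|_0^2\ge\|(0,s,v)\|_0^2+2|r|(|s|+|v|)+2r^2\ge\big(\|(0,s,v)\|_0+\theta|r|\big)^2 .$$

So $\|(Tr,s,2v)\|_0/\sqrt2$ defines a cornered norm when $T$ is large enough. □

If $E$ is a strictly convex plane that is not smooth, then $E^3$ is uniformly convex. Thus there are uniformly convex cornered norms.

**Theorem 16.** *Let the scalars satisfy the standing assumptions and $\iota>0$. Let $V$ be $\mathbb R^3$ with any cornered norm. There is an accretive operator $A$ on $V$ with $0\in A0$ and $R(I+tA)=V$ for all $t>0$, such that:*

1. *$J_t(r,s,v)\to(0,s+|v|,0)$ as $t\to\infty$, uniformly on bounded sets;*
2. *for $u=(1,0,0)$ and $x_0=0$, the sequence $(x_n)$ diverges.*

**Proof:** *The operator.* Let $F:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $F(0)=0$. Let $\beta:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with $0$ as its only zero. Both functions will be chosen below. On the plane $r=0$ define

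$$A(0,s,v):=\big\{\big(\phi,\ -|F(\phi)-\beta(v)|,\ \beta(v)-F(\phi)\big):\phi\in\mathbb R\big\}.$$

To check accretivity, take two elements of the graph and let $\Delta$ denote differences of corresponding quantities. We can write

$$-\Delta|F-\beta|=\rho\,\Delta\beta+\rho'\Delta F\qquad\text{with }|\rho|,|\rho'|\le1 .$$

For $t>0$ put $h:=(0,\Delta s,\Delta v)+t\Delta\beta\,(0,\rho,1)$. The vector on the right side of the accretivity inequality is $h+t(\Delta\phi,\rho'\Delta F,-\Delta F)$. By Definition 14, its norm is at least

$$\|h\|-tM|\Delta F|+tM|\Delta\phi|\ge\|h\|.$$

Write $h=(0,h_2,h_3)$. The vector $h':=h-h_3(0,\rho,1)=(0,h_2-\rho h_3,0)$ satisfies $\|h'\|\le|h_2|+|h_3|\le\|h\|$. Since $\Delta v\,\Delta\beta\ge0$, the number $t\Delta\beta$ lies between $0$ and $h_3$. So $(0,\Delta s,\Delta v)$ is a convex combination of $h$ and $h'$, and its norm is at most $\|h\|$. Hence $A$ is accretive.

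Solving for the resolvent gives, on all of $V$,

$$J_t(r,s,v)=(0,\ s+|v'-v|,\ v'),\qquad\text{where }v'+t\beta(v')=v+tF(r/t).$$

Here $|v'|+t|\beta(v')|\le|v|+t|F(r/t)|\le|v|+|r|$, which proves 1).

*The iterates.* Write $y_n=(0,s_n,v_n)$, so that $s_0=v_0=0$. Put

$$d_i:=v_{i+1}-(1-\alpha_i)v_i=\lambda_{i+1}\big(F(a_i)-\beta(v_{i+1})\big).$$

The resolvent formula gives $s_{i+1}=(1-\alpha_i)s_i+|d_i|$ and

$$|v_{i+1}|+|d_i|\le(1-\alpha_i)|v_i|+2\lambda_{i+1}|F(a_i)|.$$

Consequently,

$$s_n=\sum_{i<n}w_{i,n}|d_i|,\qquad s_n+|v_n|\le2\sum_{i<n}w_{i,n}\lambda_{i+1}|F(a_i)|\le2. \tag{9}$$

Since $v_{i+1}-v_i=d_i-\alpha_iv_i$, it follows that

$$\sum_{i<n}w_{i,n}|v_{i+1}-v_i|\le4. \tag{10}$$

*The choice of $F$ and $\beta$.* By Lemma 13, $\kappa:=\frac18\inf_K\limsup_nD_K(n)$ is positive. Call $i<n$ *recent for $n$* if $w_{i,n}\ge\kappa$. The recent indices form a nonempty final segment of $[0,n)$, whose first element tends to infinity with $n$. By (2), the other indices satisfy $\sum\alpha_iw_{i,n}\le\kappa$.

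For $j\ge1$ put $K_j:=1+\lceil8\cdot4^j/\kappa\rceil$. Inductively choose increasing $n_j$, together with $F_j$ and $c_j$ witnessing $D_{K_j}(n_j)>7\kappa$. Since $a_i\to0$, we can arrange that the sets $T_j:=\{a_i:i\text{ recent for }n_j\}$ satisfy

$$\max T_j\le\tfrac13\min\big(T_{j-1}\cup\{c_{j-1}\}\big)\qquad(j\ge2).$$

Necessarily $c_j<\max T_j$, since otherwise the constant sign $-1$ would cost at most $\kappa$. Hence $c_j$ decreases to $0$.

Put $F(0):=0$. On $T_j$, let $F:=F_j/2$ if $j$ is even and $F:=0$ if $j$ is odd. The separation of the sets $T_j$ makes $F$ $1$-Lipschitz, and we extend it to $\mathbb R$ with the same constant.

Let $\beta(v):=v$ for $v\le0$, and $\beta:=c_j/2$ on $[4^{-j}/2,\,4^{-j}]$. Let $\beta$ be affine between these intervals and constant on $[1/4,\infty)$.

*Divergence.* For odd $j$, (9) gives $s_{n_j}\le2\kappa$.

Now let $j$ be even. Define signs $\epsilon_i$ for $i<n_j$, starting from $\epsilon_{-1}:=-1$. If $i$ is recent and $\beta(v_{i+1})\ne c_j/2$, let $\epsilon_i$ be the sign of $\beta(v_{i+1})-c_j/2$. Otherwise let $\epsilon_i:=\epsilon_{i-1}$.

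Between two consecutive changes of sign, the sequence $(v_{i+1})$ crosses the interval $[4^{-j}/2,\,4^{-j}]$. By (10), its variation over the recent indices is at most $4/\kappa$. So $(\epsilon_i)$ has at most $K_j$ jumps.

For recent $i$ we have $\epsilon_i(\beta(v_{i+1})-c_j/2)\ge0$, and therefore

$$\lambda_{i+1}\big(\epsilon_i(c_j-F_j(a_i))\big)_+\le2\lambda_{i+1}|\beta(v_{i+1})-F(a_i)|=2|d_i|.$$

The other indices carry the sign $-1$ and cost at most $\kappa$ in total. The choice of $F_j,c_j$ and (9) give $7\kappa<\kappa+2s_{n_j}$, that is, $s_{n_j}>3\kappa$.

Thus $(s_n)$ diverges. So do $(y_n)$ and $(x_n)$. □

We can now state the dichotomy.

**Theorem 17.** *Let $E$ be a Banach space, and fix scalars satisfying (AT). The following are equivalent.*

(a) *There is a function $\Theta(\varepsilon,g,b,\xi)$ that is a rate of metastability for $(x_n)$ whenever $A,C,u,x_0$ in $X=E^3$ satisfy the assumptions of Section 2 with the bound $b$ and the rate $\xi$.*

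(b) *$E$ is uniformly smooth, or $\iota=0$.*

**Proof:** If $E$ is uniformly smooth, so is $E^3$. Hence (b) implies (a) by Corollary 11.

Suppose that (b) fails. Then there are $\gamma>0$, unit vectors $v_i,h_i\in E$ and $t_i\to0$ with

$$\|v_i+t_ih_i\|+\|v_i-t_ih_i\|>2+\gamma t_i .$$

By convexity, the same inequality holds with any $t\ge t_i$ in place of $t_i$. So a free ultrapower $E_{\mathcal U}$ is not smooth. By Lemma 15, $(E^3)_{\mathcal U}=(E_{\mathcal U})^3$ contains a space $V$ with a cornered norm $\|\cdot\|$. Let $A,u,x_0$ be as in Theorem 16.

An ultrapower is finitely representable in the original space [7]. Hence, for each $\mu=1/i$ with $i\ge1$, there is a norm $\|\cdot\|_\mu$ on $V$ with

$$\|x\|\le\|x\|_\mu\le(1+\mu^2)\|x\|,$$

such that $(V,\|\cdot\|_\mu)$ is isometric to a subspace of $E^3$. The map $J_\mu/(1+\mu^2)$ is nonexpansive for this norm. Therefore

$$A^\mu:=\frac{(1+\mu^2)I-J_\mu}\mu$$

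is accretive for $\|\cdot\|_\mu$. It vanishes at $0$ and satisfies the range condition with $C=V$. Direct substitution shows that its resolvent is

$$J^\mu_tx=\frac{\mu\rho x+\rho t\,J_{\rho t+\mu}(\rho x)}{\rho t+\mu},\qquad\rho:=\frac1{1+t\mu}. \tag{11}$$

We claim that $J^\mu_tu\to0$ as $t\to\infty$, uniformly in $\mu$. If $\rho\le t^{-1/2}$, then $\|J_t^\mu u\|\le\rho\|u\|\le t^{-1/2}\|u\|$. Otherwise $\rho t\ge\sqrt t$, and

$$\|J^\mu_tu\|\le t^{-1/2}\|u\|+\sup\big\{\|J_{t'}(\rho'u)\|:t'\ge\sqrt t,\ 0\le\rho'\le1\big\}.$$

The supremum tends to $0$ by Theorem 16.1, which proves the claim. So the operators $A^\mu$, viewed in $E^3$, have a common rate $\xi$ and the common bound $b=4\|u\|$.

Let $(x_n^\mu)$ be the HPPA sequence for $A^\mu$. By (11) and the continuity of $(t,x)\mapsto J_tx$, we have $x_n^\mu\to x_n$ as $\mu\to0$, for each $n$.

If (a) held, all the sequences $(x^\mu_n)$ would share a rate of metastability. For given $\varepsilon$ and $g$, one index $n\le\Theta(\varepsilon,g,b,\xi)$ would then work for infinitely many $\mu$, and hence for $(x_n)$. So $(x_n)$ would be metastable and therefore Cauchy, contradicting Theorem 16.2. □

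**Remark 18.** Under the standing assumptions, Corollary 11 and Theorem 16 show that the following are equivalent:

- $\iota=0$;
- convergence of $z_t$ implies convergence of $(x_n)$ in all Banach spaces;
- the same implication holds in all three-dimensional uniformly convex spaces.

The direction (a)$\Rightarrow$(b) of Theorem 17 is proved for spaces of the form $E^3$. We do not claim it for every individual Banach space.
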